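# Blind Testing Is Nearly Optimal: Test-Suite Size and Repair Rounds for Every Class of Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative test-driven development returns failing tests to a coding agent until its program has failure rate at most $\rho$. We determine how many tests and repair rounds this requires when the agent may submit any program from its class that passes the tests reported so far. Let $D_\rho$ be the VC dimension of unions of $\lceil 1/\rho\rceil$ failure sets of programs in the class. For every class, in the worst case over input distributions, the smallest suite that forces failure rate at most $\rho$ has size $\Theta(D_\rho)$, with absolute constants. A tester that knows the source, the reference, and the class, and that reports $k$ failures per round, needs $\Theta(D_\rho/k+\min\{D_\rho,1/\rho\})$ rounds. A blind tester that reports random failures is within a factor $O(\log(1/\rho))$ of this optimum for every class, and this factor is sharp. The factor is constant when the suite size grows at least like a power of $1/\rho$. The first result characterizes the worst-case size of $\varepsilon$-nets for every set system. As an application, we show that $\varepsilon$-nets for lines in the plane can require $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ points, which matches the Haussler–Welzl upper bound.

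## 1 Introduction

In Generative Test-Driven Development (GTDD), a coding agent commits a program, a separate tester searches for inputs on which it fails, and those inputs become regression tests (Kato, 2026). Kato's analysis concerns the evidence needed to accept a program, and it leaves two questions about development open.

The first concerns known tests. When programs can realize every failure pattern on $N$ inputs, Kato shows that a visible suite needs $N-\lfloor\rho N\rfloor$ tests to guarantee failure rate at most $\rho$. Structure in the class of programs lowers this number, but only a union bound is given for that case. Which property of the class determines the size of the suite?

The second concerns the tester. Kato's experiment detected no gain from letting the tester read the candidate's source. How many repair rounds can a well-informed tester save over one that reports random failures?

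### 1.1 Contribution

We answer both questions for every class of programs, in the worst case over input distributions. The answers depend on one combinatorial quantity: the VC dimension $D(m)$ of unions of $m$ failure sets.

Theorem 4.2 shows that the optimal suite size is $\Theta(D(\lceil1/\rho\rceil))$. Theorem 4.3 gives the optimal tradeoff between repair rounds and tests per round for a fully informed tester. The constants in both results are absolute.

Theorem 4.4 shows that a blind tester achieves the same tradeoff with $D(\lceil1/\rho\rceil)$ replaced by the sum of $D(2^j)$ over $0\le j\le\lceil\log_2(1/\rho)\rceil$. This holds against every coder that passes the reported tests, including an adaptive and hostile one. Full information therefore saves at most a logarithmic factor. It saves only a constant factor when the last terms dominate the sum.

A sufficient suite is an $\varepsilon$-net for the failure sets, so these results also apply in combinatorial geometry. Theorem 5.1 determines the worst-case size of $\varepsilon$-nets for lines in the plane.

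### 1.2 Related Work

Earlier results differ in whether they design the learner, the teacher, or the test set. We design neither the coder nor, in the blind case, the tester.

**Learning from random counterexamples.** Angluin and Dohrn (2017), Głuch and Urbanke (2021), and Braverman et al. (2026) construct learners that need few random counterexamples. Their guarantees depend on a particular choice of hypotheses. For an arbitrary consistent learner over a finite class $\mathcal H$, Bhatia (2021) gives a bound of order $\rho^{-1}\log|\mathcal H|$ at constant confidence.

**Teaching.** A suite that excludes every incorrect program is a teaching set (Goldman and Kearns, 1995). Hanneke and Yang (2015) relate worst-case exact teaching to the star number. Dasgupta et al. (2019) teach a black-box learner with a teacher that sees all of its errors and reweights the inputs accordingly. Our blind tester keeps no state.

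**Sizes of $\varepsilon$-nets.** Haussler and Welzl (1987) and Blumer et al. (1989) give nets of size $O((d/\varepsilon)\log(1/\varepsilon))$ in VC dimension $d$. Smaller nets follow from low shallow-cell complexity (Varadarajan, 2010; Chan et al., 2012) or from special constructions (Aronov et al., 2010). These are sufficient conditions. Csikós et al. (2019) used $\varepsilon$-net lower-bound constructions to bound the VC dimension of unions from below, and the elementary lower bound in Theorem 4.2 is in that spirit. We know of no earlier matching upper bound for general set systems.

The closest precedent for Theorem 4.4 is Mustafa (2019). He shows that adding random points from unhit sets to an initial random sample attains the known optimal bounds for geometric set systems. Theorem 4.4 compares this kind of procedure with the optimum for every set system.

**Lines in the plane.** Alon (2012) proved the first superlinear lower bound for nets for lines and raised the possibility that the true order is $\varepsilon^{-1}\log\varepsilon^{-1}$. Balogh and Solymosi (2018) improved his bound. The best bound known to us is of order $\varepsilon^{-1}\sqrt{\log\varepsilon^{-1}/\log\log\varepsilon^{-1}}$ (Balogh and Samotij, 2020).

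**Techniques.** Lemma 4.1 uses repeated halving (Matoušek et al., 1993) with a correction after each step, as in Varadarajan (2010) and Chan et al. (2012). The Poisson representation in Section 4.3 is the soft local time construction of Popov and Teixeira (2015). Haghtalab et al. (2021) use a related coupling to control adaptive adversaries. The two-color argument in Appendix A adapts the classical ghost sample.

## 2 Problem Setup

We represent each program by the inputs on which it fails. The model thus covers any fixed pass/fail criterion, whether it comes from a reference implementation, a rubric, or a judge.

### 2.1 Evaluation Model

Let $\mathcal U$ be a finite set of $N$ inputs and let $\mu$ be a distribution on it. The support of $\mu$ is the *population*, and all tests are taken from it. A program $f$ with loss $\ell(f;x)\in\{0,1\}$ has failure set $\{x:\ell(f;x)=1\}$.

Let $\mathcal F$ be the family of failure sets of the programs that the coder can write. We assume that $\mathcal F$ contains $\varnothing$ and at least one other set. Fix a tolerance $\rho\in(0,1/2]$. A set $F\in\mathcal F$ is *bad* if $\mu(F)>\rho$.

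### 2.2 Adaptive Development

In round $t$, the coder submits a set $F_t\in\mathcal F$ that contains none of the tests reported earlier. The coder may be randomized and may use $\mathcal F$, $\mu$, and the whole history. If $F_t$ is not bad, development stops. Otherwise the tester reports between one and $k$ population inputs from $F_t$. Let $T$ be the number of bad submissions. Every such round adds a new test, so $T\le N$.

**Informed tester.** This tester knows $\mathcal F$, $\mu$, the history, and the entire set $F_t$. It chooses its reports freely.

**Blind tester.** This tester reports $k$ independent draws from $\mu(\cdot\mid F_t)$. It obtains them by running fresh inputs from $\mu$ until $k$ have failed.

### 2.3 Evaluation Criteria

A subset of the population is a *sufficient suite* if it meets every bad set. Define

$$
\begin{aligned}
\tau(\rho)&=\sup_\mu\ \min\{|Z|:Z\text{ is a sufficient suite}\},\\
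T_{\rm inf}(k,\rho)&=\sup_\mu\ \inf_{\text{informed tester}}\ \sup_{\text{coder}}\ \mathbb E\,T,\\
T_{\rm blind}(k,\rho)&=\sup_\mu\ \sup_{\text{coder}}\ \mathbb E\,T\quad\text{under the blind tester}.
\end{aligned}
$$

The class $\mathcal F$ is fixed in all three quantities. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

## 3 The Union Dimension

Our bounds depend on the complexity of several failure sets taken together. A family *shatters* a set $S$ if every subset of $S$ is the trace $F\cap S$ of some member $F$. Its VC dimension is the largest size of a shattered set.

**Definition 3.1 (Union dimension).** Let $\mathcal F_m=\{F_1\cup\dots\cup F_m:F_i\in\mathcal F\}$, and let $D(m)$ be its VC dimension. With $J=\lceil\log_2(1/\rho)\rceil$, set

$$
D_\rho=D(\lceil1/\rho\rceil),\qquad S_\rho=\sum_{j=0}^{J}D(2^j).
$$

The function $D$ is nondecreasing and at least one. It equals $N$ for the unrestricted class, $\min\{m,N\}$ for singleton failure sets, and $1$ for nested failure sets. For large $m$, it equals the star number centered at the correct program.

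We use three standard facts, all of which appear in Blumer et al. (1989).

- **(F1) Sauer's lemma.** A family of VC dimension at most $D$, where $D\ge1$, has at most $(e(1+n/D))^D$ traces on $n$ points.
- **(F2) Unions.** For every integer $r\ge1$, $D(rm)\le 2r\log_2(3r)\,D(m)$.
- **(F3) The net theorem.** There is an absolute $C$ such that, for a family of VC dimension $D\ge1$, a sample of at least $CD$ independent draws meets every member of mass at least $1/32$ with probability at least $0.99$.

## 4 Theoretical Analysis

We first determine the size of the best suite and the number of rounds that an informed tester needs. We then compare the blind tester with that optimum.

### 4.1 Size of a Sufficient Suite

The main step moves a weighting of the inputs onto $O(D(m))$ of them without taking much weight from any failure set.

**Lemma 4.1 (Sparse reweighting).** *Let $m\ge1$ be an integer, and let $w:\mathcal U\to[0,\infty)$ have total weight $w(\mathcal U)\le m$. Then there is a nonnegative $w^*$ with $\operatorname{supp}w^*\subseteq\operatorname{supp}w$ such that*

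$$
|\operatorname{supp}w^*|\lesssim D(m),\qquad w^*(\mathcal U)\le2m,\qquad w^*(F)\ge w(F)-\tfrac12\quad\text{for all }F\in\mathcal F .
$$

*Proof.* Write $D=D(m)$. We describe one step, applied to a weighting $w$ with total weight at most $2m$ and support size $n\ge C_1D$. Put $\gamma=C_0(D/n)^{1/8}$. The constant $C_0$ is chosen first, and $C_1$ will be large enough that $\gamma\le1/20$.

Let $L$ contain the $\lceil n/2\rceil$ lightest points of the support. Each has weight at most $4m/n$. Split $L$ into $L^+$ and $L^-$ by independent fair signs.

A signed sum of at most $n$ numbers in $[0,1]$ exceeds $u$ in absolute value with probability at most $2e^{-u^2/(2n)}$. Apply this to the numbers $nw(x)/(4m)$ and to the constant $1$, on every trace of $\mathcal F_m\cup\{\mathcal U\}$ on $L$. By (F1) and a union bound, some split makes all these sums at most

$$
C\sqrt{nD\ln\bigl(e(1+n/D)\bigr)}\le\gamma^2n/4
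$$

in absolute value, for a suitable absolute $C_0$. Thus every $W\in\mathcal F_m\cup\{\mathcal U\}$ satisfies

$$
|w(W\cap L^-)-w(W\cap L^+)|\le\gamma^2m,\qquad
\bigl||W\cap L^-|-|W\cap L^+|\bigr|\le\gamma^2n. \tag{1}
$$

Define $\Delta(x)=w(x)$ on $L^-$, $\Delta(x)=-w(x)-\gamma m/n$ on $L^+$, and $\Delta(x)=0$ elsewhere. Subtracting $\Delta$ from $w$ would delete $L^-$ and more than double the weights on $L^+$. By (1),

$$
\Delta(W)\le\gamma^2m-\frac{\gamma m}{n}|W\cap L^+|\qquad\text{for }W\in\mathcal F_m. \tag{2}
$$

We exempt a small set from this change. Start with $W=\varnothing$. While some $F\in\mathcal F$ has $\Delta(F\setminus W)>\gamma$, replace $W$ by $W\cup F$. After $m$ replacements we would have $\Delta(W)>\gamma m$, contrary to (2). The procedure therefore stops with $W\in\mathcal F_m$ and $\Delta(W)\ge0$. Now (2) gives $|W\cap L^+|\le\gamma n$, and (1) gives $|W\cap L^-|\le2\gamma n$.

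Set $w'=w$ on $W$ and $w'=w-\Delta$ off $W$. Then $w'\ge0$, its support lies in that of $w$, and

$$
\begin{aligned}
w'(F)&=w(F)-\Delta(F\setminus W)\ge w(F)-\gamma\qquad(F\in\mathcal F),\\
w'(\mathcal U)&=w(\mathcal U)-\Delta(\mathcal U)+\Delta(W)\le w(\mathcal U)+3\gamma m.
\end{aligned}
$$

The support loses $|L^-\setminus W|\ge n/4-\gamma^2n/2-2\gamma n\ge n/10$ points.

Repeat the step while the support has at least $C_1D$ points. The support sizes decrease geometrically, so the values of $\gamma$ sum to at most $C_0C_1^{-1/8}/(1-0.9^{1/8})$. Choose $C_1$ to make this at most $1/20$. The total weight then stays below $2m$ throughout, and no failure set loses more than $1/20$. ∎

**Theorem 4.2 (Optimal suite size).** *For every $\mathcal F$ and every $\rho\in(0,1/2]$, we have $\tau(\rho)\asymp D_\rho$.*

*Proof.* For the upper bound, apply Lemma 4.1 to $w=\mu/\rho$ and $m=\lceil1/\rho\rceil$. Every bad set has $w^*(F)>1/2$, so $\operatorname{supp}w^*$ is a sufficient suite.

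For the lower bound, let $m=\lfloor1/(2\rho)\rfloor$, and let $\mu$ be uniform on a set $S$ of size $D(m)$ shattered by $\mathcal F_m$. Suppose $Z\subseteq S$ has $|Z|<|S|/2$. Then $S\setminus Z$ is the trace of a union of $m$ failure sets. All of them avoid $Z$, and one has mass greater than $1/(2m)\ge\rho$. Hence $\tau(\rho)\ge D(m)/2$. Since $\lceil1/\rho\rceil\le4m$, (F2) gives $D_\rho\lesssim D(m)$. ∎

The lower bound uses a uniform population, so the theorem is unchanged if only uniform populations are allowed.

### 4.2 Rounds with an Informed Tester

An informed tester can compute the best suite, but it may report only those tests that the current candidate fails. The weights from Lemma 4.1 bound the resulting delay.

**Theorem 4.3 (Optimal tradeoff between rounds and tests).** *For every $\mathcal F$, $k\ge1$, and $\rho\in(0,1/2]$,*

$$
T_{\rm inf}(k,\rho)\asymp\frac{D_\rho}{k}+\min\Bigl\{D_\rho,\frac1\rho\Bigr\}.
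$$

*Proof.* Take $w^*$ as in the preceding proof, and let $Z$ be its support. The tester reports $k$ points of $F_t\cap Z$, or all of them if there are fewer. The reports of different rounds are nonempty and disjoint, so $T\le|Z|$. At most $|Z|/k$ rounds report $k$ points. Every other round reports points of total weight greater than $1/2$, so there are at most $4\lceil1/\rho\rceil$ such rounds. This proves the upper bound.

For the lower bound, the coder can submit a bad set until the reports form a sufficient suite. Hence $T_{\rm inf}\ge\tau(\rho)/k\gtrsim D_\rho/k$.

Next let $r=\min\{D_\rho,\lceil1/\rho\rceil-1\}$, and let $\mu$ be uniform on $r$ points shattered by $\mathcal F_{\lceil1/\rho\rceil}$. Each singleton of this population is the trace of a union of failure sets, and hence of one failure set. That set is bad because $1/r>\rho$. The coder submits these $r$ sets in turn, which gives $T_{\rm inf}\ge r\gtrsim\min\{D_\rho,1/\rho\}$. ∎

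### 4.3 Rounds with a Blind Tester

The blind tester cannot aim at a good suite, and the coder determines the distribution from which each test is drawn. Nevertheless, its cost is at most of the order of the sum of the optimal costs at the tolerances $1/2,1/4,\dots,\rho$.

**Theorem 4.4 (Blind testing).** *For every $\mathcal F$, $k\ge1$, and $\rho\in(0,1/2]$,*

$$
T_{\rm blind}(k,\rho)\lesssim\frac{S_\rho}{k}+\min\Bigl\{S_\rho,\frac1\rho\Bigr\}.
$$

**A continuous representation.** Fix $\mu$ and a coder. Above each $x\in\mathcal U$, place an independent Poisson process of rate $\mu(x)$ on $(0,\infty)$, and call its points *red*. Give each input a height, initially zero.

During round $t$, the heights of all inputs in $F_t$ rise at unit speed. Whenever a height passes a red point, the corresponding input is reported. The round ends at its $k$-th report. By memorylessness, reports arrive at rate $\mu(F_t)$ and are independent draws from $\mu(\cdot\mid F_t)$. This process therefore has the law of blind testing.

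Let $\lambda(x)$ be the final height of $x$, let $\bar\lambda(x)=\mathbb E\lambda(x)$, and let $H$ be the total duration. In round $t$, the sum of the heights weighted by $\mu$ grows at rate $\mu(F_t)>\rho$, and its conditional expected increase is $k$. Consequently,

$$
A:=k\,\mathbb ET=\sum_x\mu(x)\bar\lambda(x),\qquad
\bar\lambda(x)\le\mathbb EH\le A/\rho. \tag{3}
$$

We group the inputs by expected height. These groups do not depend on the realized run.

**Lemma 4.5 (One layer).** *Let $b>0$, let $m\ge1$ be an integer with $\mathbb EH\le mb$, and let $Y=\{x:b/2<\bar\lambda(x)\le b\}$. Then*

$$
\sum_{x\in Y}\mu(x)\bar\lambda(x)\lesssim D(m)+(k-1)m .
$$

The proof selects $O(m)$ submissions at random. Each avoids all earlier reports of its run, so their union contains too few red points. The VC dimension of the union limits this deficit. Appendix A gives the details.

*Proof of Theorem 4.4.* Assume $A>0$. For $j=0,\dots,J$, apply Lemma 4.5 with $m=2^j$ and $b=2^{-j}A/\rho$. By (3), its hypothesis holds, and these layers cover every input with $\bar\lambda(x)>A/2$. The remaining inputs contribute at most $A/2$ to the sum in (3). Hence

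$$
\frac A2\lesssim\sum_{j=0}^J\bigl(D(2^j)+(k-1)2^j\bigr)\lesssim S_\rho+\frac{k-1}{\rho}.
$$

This gives $\mathbb ET\lesssim S_\rho/k+1/\rho$, and for $k=1$ it gives $\mathbb ET\lesssim S_\rho$. The latter bound holds for every $k$, because a coder that receives one report can draw the other $k-1$ itself. The two bounds together prove the theorem. ∎

**Corollary 4.6 (The value of information).** *For every $\mathcal F$, $k\ge1$, and $\rho\in(0,1/2]$,*

$$
T_{\rm inf}(k,\rho)\le T_{\rm blind}(k,\rho)\lesssim\log(1/\rho)\,T_{\rm inf}(k,\rho).
$$

*Suppose further that $\tau(r)\le B(\rho/r)^\beta$ for all $r\in[\rho,1/2]$, where $\beta\in(0,1]$. Then $S_\rho\lesssim B/\beta$, and*

$$
T_{\rm blind}(k,\rho)\lesssim\frac{B}{\beta\,\tau(\rho)}\,T_{\rm inf}(k,\rho).
$$

*Proof.* Theorems 4.3 and 4.4 bound the ratio of the two round counts by $O(S_\rho/D_\rho)$. By (F2), $S_\rho\le(J+1)D(2^J)\lesssim\log(1/\rho)D_\rho$.

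Under the further assumption, Theorem 4.2 gives $D(2^j)\lesssim B(2^j\rho)^\beta$ for $1\le j<J$. The terms $j=0$ and $j=J$ are $O(D_\rho)=O(B)$. Summing the geometric series proves the claim. ∎

In particular, if $\tau(r)$ has order $r^{-\beta}\varphi(1/r)$ with $\varphi$ nondecreasing, blind testing is optimal up to a constant factor for every $k$. Any upper bound of this form on the suite size, however it was proved, also bounds the order of the expected number of blind rounds.

**The logarithm is necessary.** Let $\mathcal F$ consist of the prefixes of $\{1,\dots,N\}$. An informed tester finishes in one round by reporting the smallest input of the population.

Now take $\mu$ uniform and $k=1$, and let the coder submit the longest permitted prefix. Under blind testing, a prefix of length $i$ is followed by one whose length is uniform on $\{0,\dots,i-1\}$. Each length $i$ with $\rho N<i<N$ is therefore visited with probability $1/(i+1)$. Thus $\mathbb ET\to1+\ln(1/\rho)$ as $N\to\infty$.

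## 5 Case Study: Failures on a Line

Consider a program with two numerical arguments whose defect is triggered by a linear equality. Its failure set is a line in the plane. The union dimension reduces the lower bound for this class to a short calculation about one random sample.

For a finite planar set $S$, an $\varepsilon$-net for lines is a subset of $S$ that meets every line containing at least $\varepsilon|S|$ points of $S$.

**Theorem 5.1 (Nets for lines).** *There is an absolute $c>0$ such that, for every sufficiently small $\varepsilon$, some finite planar set has no $\varepsilon$-net for lines of size less than $c\,\varepsilon^{-1}\ln\varepsilon^{-1}$.*

*Proof.* Let $q=\lfloor(32\varepsilon)^{-1/2}\rfloor$ and $m=16q^2$. Take $\mathcal U=\{1,\dots,q\}\times\{1,\dots,2q^2\}$. Let $\mathcal F$ consist of $\varnothing$ and the traces of the $q^3$ lines $y=ax+b$ with integers $1\le a\le q$ and $1\le b\le q^2$. Each line has $q$ points of $\mathcal U$, and each point lies on at most $q$ lines. Hence at most $q^5/2$ pairs of lines meet in $\mathcal U$.

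Let $P$ contain each point independently with probability $p=(\ln q)/(4q)$. A line avoids $P$ with probability $\pi=(1-p)^q\ge q^{-1/2}$. Select each line that avoids $P$ independently with probability $1/(4\pi q)$, and let $W$ be the union of the selected traces.

Each line is selected with probability $1/(4q)$. Two lines that meet in $\mathcal U$ are both selected with probability $(4q)^{-2}/(1-p)\le1/(8q^2)$. Bonferroni's inequality gives

$$
\mathbb E|W|\ge\frac{q^3}{4}-\frac{q^3}{16}=\frac{3q^3}{16}.
$$

Since $|W|\le2q^3$, we have $|W|\ge q^3/16=|\mathcal U|/32$ with probability at least $1/16$. The expected number of selected lines is $q^2/4$, so it exceeds $m$ with probability at most $1/64$. Thus, with probability at least $3/64$, the set $P$ misses a member of $\mathcal F_m$ of density at least $1/32$.

For large $q$, we have $|P|\ge(q^2\ln q)/4$ with probability at least $0.99$. Given its size, $P$ can be coupled to contain that many independent uniform draws. If $(q^2\ln q)/4\ge CD(m)$ held, (F3) would bound the probability of such a miss by $0.02<3/64$. Therefore $D(m)\gtrsim q^2\ln q$.

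Let $S$ be a set of size $D(m)$ shattered by $\mathcal F_m$. As in the proof of Theorem 4.2, every subset of fewer than $|S|/2$ points misses a line containing more than $|S|/(2m)\ge\varepsilon|S|$ points of $S$. Finally, $|S|\gtrsim\varepsilon^{-1}\ln\varepsilon^{-1}$. ∎

Lines have VC dimension two, so the Haussler–Welzl bound shows that this order is exact. With one report per round, informed and blind testers both need $\Theta(\rho^{-1}\log\rho^{-1})$ rounds on the worst planar population.

## 6 Discussion

The results limit what a tester can gain from information when the coder is only required to pass its tests. Three features of the model determine their scope.

**The worst-case distribution.** The comparison holds for each class but takes the worst case over distributions. On one particular distribution, information can help greatly. If the failure sets are $\{x_i,z\}$ and $z$ has negligible mass, an informed tester reports $z$ and finishes at once, whereas a blind tester removes the sets one by one. The same example shows why tests are confined to the population. Our theorems therefore do not by themselves explain the experiment of Kato (2026).

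**The coder.** The coder must pass every reported test. Enforcing further tests, such as passing inputs or reduced counterexamples, only restricts the coder and preserves Theorem 4.4. Replacing the original failures by their reductions changes their distribution and is not covered.

**The cost measure.** We count reported tests and repair rounds. A blind round on a bad candidate uses fewer than $k/\rho$ executions in expectation. Certifying that a candidate is within tolerance is a separate task, to which Kato's fresh audits apply.

## 7 Conclusion

The VC dimension of unions of $\lceil1/\rho\rceil$ failure sets determines, up to absolute constants, both the worst-case size of the best test suite and the number of rounds needed by a fully informed tester. Random counterexamples achieve that round count within a sharp logarithmic factor for every class, and within a constant factor when suite sizes grow at least like a power of $1/\rho$. The same dimension gives the exact worst-case order of $\varepsilon$-nets for lines in the plane.

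## A Proof of the Layer Bound

This appendix proves Lemma 4.5. An adaptive coder can push an input far above its expected height in a small fraction of runs. To control heights of order $Kb$, we combine $K$ independent runs.

Write $D=D(m)$ and $a=\sum_{x\in Y}\mu(x)\bar\lambda(x)$. We may assume $\mu(Y)>0$. The definition of $Y$ gives $b\,\mu(Y)\le2a$.

**Height levels.** For $K\in\{1,2,4,\dots\}$, put

$$
\Lambda_K=\frac{Kb}{4},\qquad p_K=\Lambda_K\sum_{x\in Y}\mu(x)\Pr\bigl(\lambda(x)>\Lambda_K\bigr).
$$

Every $u\ge0$ satisfies $u\le b/4+\sum_K\Lambda_K\mathbf 1[u>\Lambda_K]$. Apply this to $\lambda(x)$, take expectations, and sum over $Y$ with weights $\mu(x)$. Since $b\,\mu(Y)/4\le a/2$, we obtain

$$
a\le2\sum_Kp_K. \tag{4}
$$

Fix $K$ and write $\Lambda=\Lambda_K$.

**Blue points and marks.** We add two independent sources of randomness, neither of which affects the run.

First, above each $x$, place a Poisson process of *blue* points of rate $\mu(x)$. Given the locations of all red and blue points together, their colors are independent and fair.

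Second, run a Poisson clock of rate $1/\Lambda$ during the time interval $[0,H]$. When it rings in round $t$, every input of $F_t$ becomes *marked* from then on. Let $M$ be the number of rings and let $W$ be the final marked set. Then $W$ is a union of at most $M$ members of $\mathcal F$. By independence of the clock and Jensen's inequality,

$$
\mathbb EM=\frac{\mathbb EH}{\Lambda}\le\frac{4m}{K},\qquad
\Pr(x\notin W)=\mathbb E\,e^{-\lambda(x)/\Lambda}\ge e^{-4/K}\quad(x\in Y). \tag{5}
$$

Call a red or blue point above $x$ *eligible* if $x\in Y$, its height is at most $\Lambda$, and the height of $x$ passes it while $x$ is unmarked. Let $\xi(x)$ be the number of eligible blue points above $x$ minus the number of eligible red points above $x$.

Condition on the uncolored locations, the clock, and the coder's internal randomness. The run then reveals colors one at a time, and the eligibility of a point is determined before its color is revealed. The number of eligible points is bounded by the integrable number of points of height at most $\Lambda$. Therefore

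$$
\mathbb E\,\xi(x)=0. \tag{6}
$$

The blue points are independent of the run, so the expected number of eligible blue points is at most $a$. By (6), the expected number of all eligible points is at most $2a$.

**The imbalance above the marked set.** Given the run, the height at which $x$ becomes marked is exponential with mean $\Lambda$, except that $x$ stays unmarked if this value exceeds $\lambda(x)$. When $x\in Y$ and $\lambda(x)>\Lambda$, the expected number of eligible blue points above $x$, counted on the event $x\in W$, is thus at least

$$
\mu(x)\int_0^\Lambda\frac u\Lambda e^{-u/\Lambda}\,du=(1-2/e)\,\mu(x)\Lambda\ge\frac{\mu(x)\Lambda}{4}.
$$

Summing over $x$ gives

$$
\mathbb E\,\#\{\text{eligible blue points above }W\}\ge p_K/4. \tag{7}
$$

Now consider an eligible red point above some $x\in W$, passed in round $t$. The input $x$ is reported, so no later submission contains it. It was unmarked when the point was passed, so the clock must ring later in the same round. The point is therefore one of the first $k-1$ red points of a round that contains a ring. By (5),

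$$
\mathbb E\,\#\{\text{eligible red points above }W\}\le(k-1)\,\mathbb EM\le\frac{4(k-1)m}{K}. \tag{8}
$$

**A lower bound from independent runs.** Take $K$ independent copies of the whole construction, and set

$$
W^*=\bigcup_{i=1}^KW^{(i)},\qquad \xi^*(V)=\sum_{i=1}^K\sum_{x\in V}\xi^{(i)}(x).
$$

For $x\in Y$, put $\pi(x)=\Pr(x\notin W)^{K-1}$, which lies in $[e^{-4},1]$ by (5). Independence and two applications of (6) give

$$
\begin{aligned}
\mathbb E\bigl[\xi^{(i)}(x)\mathbf 1[x\in W^*]\bigr]
&=-\pi(x)\,\mathbb E\bigl[\xi(x)\mathbf 1[x\notin W]\bigr]\\
&=\pi(x)\,\mathbb E\bigl[\xi(x)\mathbf 1[x\in W]\bigr].
\end{aligned}
$$

Sum over $i$ and $x$, and apply (7) and (8):

$$
\mathbb E\,\xi^*(W^*)\ge\frac{Kp_K}{4e^4}-4(k-1)m. \tag{9}
$$

**An upper bound from the union dimension.** Let $n^*$ be the number of eligible points in all copies, so that $\mathbb En^*\le2Ka$. The set $W^*$ belongs to $\mathcal F_{r^*m}$, where

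$$
r^*=\max\Bigl\{1,\Bigl\lceil\frac1m\sum_iM^{(i)}\Bigr\rceil\Bigr\},\qquad\mathbb Er^*\le5 .
$$

Let $Q$ contain all points of either color, in all copies, that lie above $Y$ at height at most $\Lambda$. Its size is Poisson with mean $\bar q=2K\Lambda\mu(Y)\le K^2a$. Every eligible point belongs to $Q$, so $\xi^*(V)$ depends on $V$ only through its trace on the inputs below $Q$.

Condition on the uncolored locations, the clocks, and the coders' randomness, and suppose that $|Q|\le2\bar q+1$. By (F1), $\mathcal F_m$ has at most $e^h$ such traces, where

$$
h=D\ln\bigl(2eK^2(1+a/D)\bigr).
$$

Hence $\mathcal F_{rm}$ has at most $e^{rh}$ traces.

Run the copies one after another. For a fixed trace $V$ and $\theta>0$, predictability of eligibility and the inequality $\cosh\theta\le e^{\theta^2/2}$ give the supermartingale bound

$$
\mathbb E\exp\bigl(\theta\,\xi^*(V)-\theta^2n^*/2\bigr)\le1
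$$

under this conditioning. Sum these bounds over $r\ge1$ and over the traces of $\mathcal F_{rm}$, giving each the weight $2^{-r}e^{-rh}$. The weights total at most one. Keep only the term for $(r^*,W^*)$ and apply Jensen's inequality. Under the same conditioning, this gives

$$
\mathbb E\bigl[\theta\,\xi^*(W^*)-\theta^2n^*/2-r^*(h+\ln2)\bigr]\le0 .
$$

When $|Q|>2\bar q+1$, use $\xi^*(W^*)\le|Q|$ instead. The Poisson identity and Chebyshev's inequality give

$$
\mathbb E\bigl[|Q|\,\mathbf 1[|Q|>2\bar q+1]\bigr]=\bar q\Pr(|Q|>2\bar q)\le1.
$$

Combining the two cases yields

$$
\mathbb E\,\xi^*(W^*)\le\theta Ka+\frac{5(h+1)}{\theta}+1. \tag{10}
$$

**Summation.** Take $\theta=\theta_0/\sqrt K$ with $\theta_0\in(0,1]$. Equations (9) and (10) give

$$
p_K\lesssim\frac{\theta_0a}{\sqrt K}+\frac{D\ln\bigl(2eK^2(1+a/D)\bigr)}{\theta_0\sqrt K}+\frac{(k-1)m}{K}.
$$

All three terms are summable over $K=1,2,4,\dots$. By (4), there is an absolute $C\ge1$ such that

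$$
a\le C\theta_0a+\frac{C}{\theta_0}D\bigl(1+\ln(1+a/D)\bigr)+C(k-1)m .
$$

Choose $\theta_0=1/(2C)$ and use $\ln(1+u)\le\sqrt u$. Then $a\lesssim D+\sqrt{aD}+(k-1)m$. Since $a$ is finite, it follows that $a\lesssim D+(k-1)m$. ∎
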